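# Oracle-Efficient Contextual Bandits with Stochastic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with a class of $N$ *stochastic experts* that can be searched only through a cost-sensitive classification oracle. Information leakage among such experts allows the number of arms $K$ in regret bounds to be replaced by a divergence. The best general bound of this kind, $\sqrt{CT\log N}$ with $C$ the chi-square capacity of the class, is attained by enumerating the experts. Known oracle-efficient algorithms for general classes pay for $K$ instead. We show that enumeration is unnecessary. Given access to unlabeled contexts, our algorithm has regret $\mathcal O(\sqrt{CT\log N}+\log N\log T)$. It also has the *instance dependent* regret $\mathcal O((1+C/\Delta)\log(NT)\log T)$, where $\Delta$ is the gap between the two best experts. It makes $\mathrm{poly}(T)$ oracle calls, independently of $K$ and $N$, and it needs no reward model and no knowledge of any divergence. Without unlabeled contexts, a variant has regret $\mathcal O(\sqrt{\bar CT}\log(NT))$, where $\bar C\ge1$ bounds the capacity at each context. The main idea is to certify exploration by simulating epochs in which every reward is zero, instead of constraining the variance of each expert.

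## 1 Introduction

Systems that recommend items, set continuous controls or generate text choose among very many actions, and they receive feedback only on the action taken. The candidate policies are usually randomized models. There are far too many of them to list, so they are searched by a training procedure. A useful theory for such systems must avoid both a statistical dependence on the number of actions and a computational dependence on the number of policies.

The two requirements have been met separately. For $K$ arms and $N$ experts, Dudík et al. [7] and Agarwal et al. [3] obtain regret $\tilde{\mathcal O}(\sqrt{KT\log N})$ while accessing the experts only through a cost-sensitive classification oracle.

Sen, Shanmugam, Sharma and Shakkottai [17] observed that a sample collected under one stochastic expert also informs the others. Their D-UCB algorithm exploits this *information leakage*, and its regret depends on pairwise divergences rather than on $K$. Eldowa et al. [8] later replaced the largest pairwise divergence by a smaller quantity, the chi-square capacity $C$. Both algorithms maintain a statistic for every expert. The experiments in [17] generate experts with classification oracles, but the theory there does not show that this competes with the class being searched.

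Combining the two requirements is not straightforward. The algorithms of [3, 7] use the oracle to find an expert whose estimate has large variance. For deterministic experts, this is a linear problem. For stochastic experts, the relevant second moment under a logging distribution $q$ is $\int\pi^2/q$, so one would have to maximize a convex function. Linearizing it by $\pi^2\le\pi$ brings back $K$. The clipped and median of means estimators of [17] are also nonlinear in the expert. We give an algorithm that avoids these nonlinear searches.

### 1.1 Main Contributions

**(i) (Oracle-Efficient Capacity Bounds):** We obtain regret
$$\mathcal O\Big(\min\Big\{\sqrt{CT\log N}+\log N\log T,\ \ (1+C/\Delta)\log(NT)\log T\Big\}\Big)$$
with polynomially many oracle calls and unlabeled contexts (Theorems 1 and 2). The leading terms match those proved in [8] by enumeration. The algorithm takes none of $K,N,C,\Delta,T$ as input. To our knowledge, it is the first oracle-efficient algorithm with such a guarantee for arbitrary stochastic experts and arbitrary bounded i.i.d. rewards.

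**(ii) (Exploration without Variance Constraints):** We show that the worst case for underestimating losses is the environment in which all rewards are zero (Lemma 1). The learner can simulate this environment, and one oracle call finds the expert that it flatters most. A repeated game between such experts and an online learner then produces a good logging mixture (Proposition 1). No importance weight is clipped, and individual estimates may have infinite variance.

**(iii) (Learning without Unlabeled Contexts):** Using only the contexts that arrive online, we obtain regret $\mathcal O(\sqrt{\bar CT}\log(NT))$, where $\bar C\geq 1$ bounds the capacity at each context (Theorem 3).

## 2 Related Work

EXP4 has regret $\mathcal O(\sqrt{KT\log N})$ [4]. McMahan and Streeter [12] replace $K$ by the total mass of the upper envelope of the experts. Pairwise divergences appear in [17], in its sequel [18], and in policy optimization with mediator feedback [13]. The closest statistical result is [8], which proves bounds of order $\max\{\sqrt{CT\log N},\log N\}$ and $C\log(NT)\log T/\Delta$ for EXP4. The first of these also holds for adversarial rewards, which we do not treat.

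The closest computational results are [3, 7]. Recent work obtains oracle-efficient regret $\mathcal O(\sqrt{KT\log N}\log(KT))$ for oblivious adversarial losses [5], as well as first-order bounds [21], both in the $K$-armed model. Oracle-efficient methods for large action spaces use additional structure, such as a prescribed smoothing kernel [11] or a realizable reward model [15, 20].

Several of our tools have precedents. Computing a logging mixture by solving a game with an oracle goes back to [7]. The favorable lower tail of importance weighted losses is central to [14]. Poisson samples of auxiliary data are used as perturbations in [5, 9]. Lemma 4 combines random playout [6, 16] with the be-the-leader argument [10], and [16] also assumes unlabeled contexts. The sum in Lemma 3 resembles those in the theory of coverability [19]. Theorem 2 uses a self-bounding argument, as in [8]. Appendix D aggregates leave-one-out bounds in the manner of [1].

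## 3 Problem Setting and Definitions

In each round, a context and a reward vector in $[0,1]^K$ are drawn i.i.d. from an unknown distribution. The learner sees the context $x_t$, chooses an arm $v_t$, and observes its reward $Y_t$. We write $\ell_t=1-Y_t$ for the loss and $z=(x,v)$ for a context–arm pair. Set
$$\int f=\mathbb E_X\sum_v f(X,v),\qquad \langle f,f'\rangle=\int ff',$$
with the convention $0/0=0$. The sum over arms can be replaced by an integral throughout.

**Stochastic Experts:** The class $\Pi$ consists of $N\ge2$ conditional distributions $\pi(z)=\pi(v\mid x)$. A *mixture* $q$ is a convex combination of experts. To play $q$ is to draw one of its experts and follow that expert. We write $z\sim q$ for a fresh context together with an arm drawn from $q$. Functions on $\Pi$ are extended to mixtures by averaging.

**Regret:** Let $L(\pi)$ be the mean loss of $\pi$, let $\pi^*$ minimize it, and put $L^*=L(\pi^*)$. Define $\Delta(\pi)=L(\pi)-L^*$ and $\Delta=\min_{\pi\ne\pi^*}\Delta(\pi)$. The regret is
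$$R(T)=\mathbb E\sum_{t\le T}\ell_t-TL^*.$$
This agrees with the definition in [17] when the expert is chosen without looking at the current context.

**Oracle:** Given a list of pairs $z_i$ with weights $a_i\ge0$, the oracle returns a minimizer of $\sum_i a_i\pi(z_i)$ over $\Pi$. This is cost-sensitive classification with sparse costs. The learner can sample from a returned expert and evaluate its probabilities. It has no other access to $\Pi$. We count each of these operations, and each arithmetic operation, as one step.

### 3.1 Divergence Metrics

**Definition 1** (Capacity [8]). For a distribution $\nu$ on $\Pi$ with mixture $q_\nu$, let $I(\nu)=\mathbb E_{\pi\sim\nu}\int(\pi-q_\nu)^2/q_\nu$. The capacity is $C=\sup_\nu I(\nu)$.

Let $\sigma^2=\max_{\pi,\pi'}\int\pi^2/\pi'$ be the parameter of [17]. As shown in [8],
$$1+C\le\min\Big\{\sigma^2,\ \int\max_\pi\pi\Big\}\le\min\{K,N\}.$$

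Since $1+I(\nu)=\int\mathbb E_\nu\pi^2/\mathbb E_\nu\pi$, the quantity $1+C$ is subadditive under unions of classes. For example, take unit-covariance Gaussian experts on $\mathbb R^d$, each with a mean function that stays within distance one of one of $k$ unknown functions. Then $1+C\le ke^4$ in every dimension, while $\sigma^2$ can be arbitrarily large.

**Definition 2** ($D_\beta$ measure). For $\beta\ge1$, define the rescaled Vincze–Le Cam divergence
$$D_\beta(\pi\|q)=\int\frac{(\pi-q)^2}{\pi+\beta q}=\Big(\frac{1+\beta}{\beta}\Big)^2\Big(\int\frac{\pi^2}{\pi+\beta q}-\frac1{1+\beta}\Big).\tag{1}$$

The second expression follows from $\beta(\pi-q)=(1+\beta)\pi-(\pi+\beta q)$. The first gives
$$\mathbb E_{\pi\sim\nu}D_\beta(\pi\|q_\nu)\le C/\beta.\tag{2}$$

## 4 A Meta-Algorithm

The algorithm plays one mixture per epoch and accumulates ordinary importance weighted losses. The mixture is supplied by the routine DESIGN of Section 5.

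> **Algorithm 1: Rehearse and play**
>
> Set $S_0=0$. For $r=1,2,\dots$:
> 1. Let $n_r=2^r$ and $g_{r-1}=S_{r-1}-\min_\Pi S_{r-1}$.
> 2. Compute $q_r=\mathrm{DESIGN}(n_r,g_{r-1})$.
> 3. Play $q_r$ for an independent $\mathrm{Poisson}(n_r)$ number of rounds.
> 4. Set $S_r=S_{r-1}+\hat S_r$, where $\hat S_r(\pi)=\sum_{t\in\text{epoch }r}\ell_t\,\pi(z_t)/q_r(z_t)$.

Each $S_r$ is stored as a weighted list. An *offset* is any function $g\ge0$ obtained from such a list by subtracting its minimum over $\Pi$. An expert with $g=0$ is a *leader*. Adding a nonnegative multiple of an offset to an oracle objective gives another valid objective, up to an irrelevant constant.

## 5 Estimators and the Design Routine

**Rehearsals:** A *rehearsal* of a mixture $q$ is an i.i.d. sample $z_1,z_2,\ldots\sim q$ of fixed or Poisson size. It requires unlabeled contexts but no interaction. Its *optimism* for $\pi$ is
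$$Z(\pi)=\sum_i\Big(1-\frac{\pi(z_i)}{q(z_i)}\Big).$$
Given an integer $n\ge2$ and an offset $g$, use a rehearsal of size $\mathrm{Poisson}(n)$ to define
$$F(q)=\mathbb E\max_{\pi\in\Pi}\,[Z(\pi)-g(\pi)],\qquad J(q)=F(q)+\tfrac14g(q).\tag{3}$$

The inner maximum takes one oracle call. We have $0\le F(q)\le n$, because $\mathbb EZ(\pi)\ge0$ for every $\pi$ and $Z$ is at most the sample size.

**Intuition:** If all losses equal one, an expert can look good only through estimation error. Thus $F$ measures how far an epoch under $q$ could mislead the learner, while $g(q)$ estimates the cost of playing $q$. DESIGN makes both small.

For the rest of this section, set $M=n^5$ and $m=n^8$.

**A Coarse Cover:** The routine COVER starts with any expert $\pi_1$ returned by the oracle. For $k=1,\dots,M$, it sets $b_k=(\pi_1+\dots+\pi_k)/k$, draws a rehearsal of $b_k$ of size $m$, and lets $\pi_{k+1}$ maximize its optimism. It returns $b=b_k$ for a uniformly random $k\in[M]$.

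**Playout Leaders:** Fix a mixture $b$, an offset $h$, and functions $c_1,\dots,c_{j-1}$ with values in $[0,1/2]$. Draw fresh independent $z_1,\dots,z_m\sim b$, and for $i<j$ draw $\varepsilon_i\sim\mathrm{Bernoulli}(c_i(z_i))$. A *playout leader for step $j$* is the oracle's minimizer of
$$j\,h(\pi)+\sum_{i<j}\varepsilon_i\frac{\pi(z_i)}{b(z_i)}+\sum_{i>j}\frac{\pi(z_i)}{b(z_i)}.\tag{4}$$

> **Algorithm 2: GAME$(n,g,\beta)$**
>
> 1. Obtain $b$ from COVER. Set $\lambda=2n(1+\beta)^2/\beta$ and $h=g/(2\lambda)$.
> 2. For $j=1,\dots,m$:
>    - Let $q_j$ be the uniform mixture of $M$ independent playout leaders for step $j$.
>    - Draw a rehearsal of $q_j$ of size $\mathrm{Poisson}(n)$, and let $\pi_j$ maximize $Z-g$.
>    - Define $c_j=\frac12\big[1-\big(\pi_j/(\pi_j+\beta q_j)\big)^2\big]$.
> 3. Return $q_j$ for a uniformly random $j\in[m]$.

**Intuition:** The expert $\pi_j$ exposes a weakness of $q_j$. The function $c_j$ is a shifted and rescaled gradient of $D_\beta(\pi_j\|\cdot)$, and the playout leaders have low regret against these gradients. In hindsight, the average of the $\pi_j$ covers them well, by the definition of capacity. The mixtures $q_j$ must therefore do nearly as well.

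> **Algorithm 3: DESIGN$(n,g)$**
>
> 1. For each power of two $\beta\in[1,n]$, run GAME$(n,g,\beta)$ independently $\lceil\log_2n\rceil+1$ times. The outputs and one leader form the candidates.
> 2. Discard candidates with $g(q)>4n$.
> 3. Estimate $F(q)$ for each remaining candidate by averaging over $m$ independent rehearsals. Return the candidate with the smallest estimated $J(q)$.

## 6 Theoretical Results

All constants below are universal, and $T\ge2$. The first two theorems use the following assumption. It is vacuous when there are no contexts, as in the mediator feedback model of [8].

**Assumption 1.** The learner can draw independent unlabeled contexts.

**Theorem 1.** Under Assumption 1, for every class $\Pi$ and every distribution of contexts and rewards, Algorithm 1 satisfies
$$R(T)=\mathcal O\big(\sqrt{CT\log N}+\log N\log T\big).$$
Up to round $T$, it makes $\mathcal O(T^{13}\log^2T)$ oracle calls and takes $\mathrm{poly}(T)$ steps, in expectation. These computational bounds do not depend on $K$, $N$ or $C$.

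**Theorem 2.** Under Assumption 1, if $\Delta>0$, the same algorithm satisfies
$$R(T)=\mathcal O\Big(\Big(1+\frac C\Delta\Big)\log(NT)\log T\Big).$$

Both theorems are proved in Appendix C. The next result replaces Assumption 1 by a contextwise bound.

**Assumption 2.** For every $x$, the distributions $\{\pi(\cdot\mid x):\pi\in\Pi\}$ have capacity at most $\bar C$, where $\bar C\ge1$.

**Theorem 3.** Under Assumption 2, there is an algorithm that knows only $N$, uses no unlabeled contexts, takes $\mathrm{poly}(T)$ steps in expectation, and satisfies
$$R(T)=\mathcal O\big(\sqrt{\bar CT}\,\log(NT)\big).$$

The algorithm and its analysis are in Appendix D. Under the bounded divergence assumption of [17], the design routine can be omitted.

**Corollary 1.** Suppose $\sigma^2<\infty$, and let $q_r$ in Algorithm 1 be a leader. Then the regret bounds of Theorems 1 and 2 hold with $\sigma^2-1$ in place of $C$. This algorithm needs no unlabeled contexts and makes $\mathcal O(\log T)$ oracle calls in expectation.

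**Remark 1.** There are i.i.d. problems with deterministic experts on which regret $\Omega(\sqrt{KT\log N/\log K})$ is unavoidable [2]. Since $C\le K-1$, the leading term of Theorem 1 is optimal on these problems up to a factor $\sqrt{\log K}$.

## Conclusion

For stochastic rewards, the capacity bounds that describe information leakage can be attained through a standard classification oracle, with no dependence on the number of arms. The result establishes polynomial-time solvability given an exact oracle. The exponent has not been optimized, the general algorithm is not practical as stated, and we report no experiments. It remains open whether $\sqrt{CT\log N}$ can be attained efficiently without unlabeled contexts, or with adversarial rewards.

## Appendix A: Rehearsals

We first show that a rehearsal dominates a real epoch, whatever the rewards are. Neither lemma in this section requires $q$ to have full support.

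**Lemma 1.** Fix a mixture $q$ and an offset $g$. Let $\hat S(\pi)=\sum_i\ell_i\pi(z_i)/q(z_i)$ be computed from $\mathrm{Poisson}(n)$ rounds of playing $q$. Then $\mathbb E\hat S(\pi)\le nL(\pi)$ for every $\pi$, and
$$\mathbb E\max_\pi\,[nL(\pi)-\hat S(\pi)-g(\pi)]\le F(q).$$

*Proof.* Let $\bar\ell(z)$ be the mean loss at $z$. Then $\mathbb E\hat S(\pi)=n\int_{q>0}\pi\bar\ell\le nL(\pi)$.

Draw $\varepsilon_i\sim\mathrm{Bernoulli}(\ell_i)$ independently, and put
$$U(\pi)=\sum_i\varepsilon_i\frac{\pi(z_i)}{q(z_i)},\qquad U'(\pi)=\sum_i(1-\varepsilon_i)\frac{\pi(z_i)}{q(z_i)}.$$
The conditional mean of $U$ given the epoch is $\hat S$. By Poisson splitting, the random vectors $U$ and $U'$ are independent. Also $\mathbb EU'(\pi)\le n(1-L(\pi))$. Two applications of Jensen's inequality give
$$\begin{aligned}\mathbb E\max[nL-\hat S-g]&\le\mathbb E\max[nL-U-g]\\&\le\mathbb E\max[n-U-\mathbb EU'-g]\\&\le\mathbb E\max[n-U-U'-g].\end{aligned}$$
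The points $z_i$ form a rehearsal of $q$. The difference between $n-U-U'$ and its optimism has mean zero and does not depend on $\pi$. Hence the last expression equals $F(q)$. ∎

A *weighting* is a function $w:\Pi\to(0,1]$ with $\sum_\pi w(\pi)\le1$. The next lemma charges only for the divergence of the expert actually selected.

**Lemma 2.** Let $Z$ be the optimism of a rehearsal of $q$ whose size is $n$ or $\mathrm{Poisson}(n)$. For every $\beta\ge1$, every weighting $w$, and every expert $\hat\pi$ selected using the rehearsal,
$$\mathbb EZ(\hat\pi)\le\mathbb E\Big[nD_\beta(\hat\pi\|q)+(1+\beta)\log\frac1{w(\hat\pi)}\Big].$$

*Proof.* Put $\gamma=1+\beta$ and fix $\pi$. On $\{q>0\}$, let $u=(\pi-q)/(\gamma q)>-1$. Using $e^{-u}\le1/(1+u)=1-u+u^2/(1+u)$, we obtain
$$\mathbb E_{z\sim q}e^{-u}\le1+\frac1\gamma\int_{q=0}\pi+\frac1\gamma\int_{q>0}\frac{(\pi-q)^2}{\pi+\beta q}=1+\frac{D_\beta(\pi\|q)}\gamma.$$
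For either choice of sample size, it follows that $\mathbb Ee^{Z(\pi)/\gamma}\le e^{nD_\beta(\pi\|q)/\gamma}$. Summing over $\pi$ gives
$$\mathbb E\Big[w(\hat\pi)\,e^{(Z(\hat\pi)-nD_\beta(\hat\pi\|q))/\gamma}\Big]\le\sum_\pi w(\pi)\le1.$$
Jensen's inequality completes the proof. ∎

## Appendix B: The Design Routine

For a mixture $b$, let $\omega(b)=\frac1m\mathbb E\max_\pi Z(\pi)$, where $Z$ comes from a rehearsal of $b$ of size $m$.

**Lemma 3.** If $C\le n$ and $\log N\le n$, the output of COVER satisfies $\mathbb E\omega(b)\le18/n^2$.

*Proof.* Write $\Lambda_k=\pi_1+\dots+\pi_k$. Apply Lemma 2 conditionally on $b_k$, with $\beta=k$ and the uniform weighting. By (1),
$$\mathbb E\omega(b_k)\le4\,\mathbb E\int\frac{\pi_{k+1}^2}{\Lambda_{k+1}}+\frac{(M+1)\log N}m.$$

Fix $\theta>0$ and a pair $z$. The indices with $\Lambda_k(z)\le\theta\Lambda_{M+1}(z)$ form an initial segment. Since $\pi_k^2/\Lambda_k\le\pi_k$, they contribute at most $\theta\Lambda_{M+1}(z)$ to $\sum_k\pi_k(z)^2/\Lambda_k(z)$. For the other indices, we bound the denominator below by $\theta\Lambda_{M+1}(z)$. Therefore
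$$\sum_{k=1}^{M+1}\int\frac{\pi_k^2}{\Lambda_k}\le\theta(M+1)+\frac1\theta\int\frac{\sum_k\pi_k^2}{\Lambda_{M+1}}\le\theta(M+1)+\frac{1+C}\theta.$$
The last step is Definition 1 for the empirical distribution of the $\pi_k$.

Optimizing $\theta$ bounds the sum by $2\sqrt{(1+C)(M+1)}\le4\sqrt{nM}$. Averaging over $k\in[M]$ gives
$$\mathbb E\omega(b)\le16\sqrt{n/M}+2Mn/m=18/n^2.\qquad∎$$

Next we bound the regret of the playout leaders.

**Lemma 4.** Fix $b$, an offset $h$, and any functions $c_1,\dots,c_m$ with values in $[0,1/2]$. Let $p_j$ be the mixture given by the law of the playout leader for step $j$. Then for every mixture $q$,
$$\sum_{j=1}^m\Big(\langle c_j,p_j\rangle+\tfrac12h(p_j)\Big)\le\sum_{j=1}^m\big(\langle c_j,q\rangle+h(q)\big)+m\,\omega(b).$$

*Proof.* Draw independent pairs $(z_i,\varepsilon_i)$ as in (4) for all $i\le m$. For $0\le j\le m$, define
$$O_j(\pi)=j\,h(\pi)+\sum_{i\le j}\varepsilon_i\frac{\pi(z_i)}{b(z_i)}+\sum_{i>j}\frac{\pi(z_i)}{b(z_i)},\qquad\Phi_j=\mathbb E\min_\pi O_j(\pi).$$
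Let $\rho_j$ be the oracle's minimizer of (4). It is independent of $(z_j,\varepsilon_j)$.

If $\varepsilon_j=1$, then $O_{j-1}=O_j-h\le O_j$. If $\varepsilon_j=0$, then $O_j$ is the objective (4), so
$$\min O_{j-1}\le O_{j-1}(\rho_j)=\min O_j+\frac{\rho_j(z_j)}{b(z_j)}-h(\rho_j).$$
Since $\mathbb P(\varepsilon_j=0)\ge1/2$ and $h\ge0$, taking expectations gives
$$\Phi_{j-1}-\Phi_j\le\langle1-c_j,p_j\rangle-\tfrac12h(p_j).$$
Sum over $j$, and use $m-\Phi_0=m\,\omega(b)$ and $\Phi_m\le\mathbb EO_m(q)\le\sum_j\langle c_j,q\rangle+m\,h(q)$. ∎

In GAME, every playout leader uses fresh randomness. Hence $p_j$ is a deterministic function of $b,h,c_1,\dots,c_{j-1}$. Lemma 4 therefore holds on every sample path of GAME, even for a comparator chosen in hindsight.

**Lemma 5.** Suppose $C\le n$, $\log N\le n$ and $1\le\beta\le n$. For every weighting $w$, the output $q$ of GAME satisfies $\mathbb EJ(q)\le B_{\beta,w}+146$, where
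$$B_{\beta,w}=\frac{nC}\beta+\max_\pi\Big[(1+\beta)\log\frac1{w(\pi)}-\frac{g(\pi)}2\Big].$$

*Proof.* Let $\bar q$ be the average of the experts $\pi_1,\dots,\pi_m$ found in step 2. The map $y\mapsto a^2/(a+\beta y)$ is convex, with derivative $-\beta(a/(a+\beta y))^2$. By (1) and $\int(q_j-\bar q)=0$,
$$nD_\beta(\pi_j\|q_j)-nD_\beta(\pi_j\|\bar q)\le\lambda\langle c_j,q_j-\bar q\rangle.$$
Average over $j$. Applying (2) to the empirical distribution of the $\pi_j$, and Lemma 4 to $\bar q$, we get
$$\frac1m\sum_j\Big[nD_\beta(\pi_j\|q_j)+\frac{g(p_j)}4\Big]\le\frac{nC}\beta+\frac1m\sum_j\frac{g(\pi_j)}2+\lambda\omega(b)+\frac\lambda m\sum_j\langle c_j,q_j-p_j\rangle.\tag{5}$$

Given the past, $q_j$ is an average of $M$ independent experts with mean $p_j$. Hence $\mathbb E\int(q_j-p_j)^2/p_j\le C/M$. Since $c_j\in[0,1/2]$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle c_j,q_j-p_j\rangle\le\tfrac14\mathbb E\int|q_j-p_j|\le\tfrac14\sqrt{C/M}\le\frac1{4n^2}.$$
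As $\lambda\le8n^2$, Lemma 3 shows that the last two terms of (5) have total expectation at most $146$.

Finally, $\mathbb Eg(q_j)=\mathbb Eg(p_j)$, and Lemma 2 applied conditionally on $q_j$ gives
$$\mathbb EF(q_j)\le\mathbb E\Big[nD_\beta(\pi_j\|q_j)+(1+\beta)\log\frac1{w(\pi_j)}-g(\pi_j)\Big].$$
Average this over $j$ and combine it with (5). ∎

Define $B=\min\{n,\min_{\beta,w}B_{\beta,w}\}$, where $\beta$ ranges over the powers of two in $[1,n]$.

**Proposition 1.** For every $n\ge2$ and every offset $g$, the output $q$ of DESIGN satisfies
$$\mathbb EJ(q)\le B+\log N+150,\qquad\mathbb P\big(J(q)>2(B+\log N+150)\big)\le1/n.$$
Moreover,
$$B\le3\sqrt{nC\log N}+3\log N.\tag{6}$$

*Proof.* Let $J_{\min}$ be the smallest value of $J$ among the candidates, and set $A=B+\log N+146$. A leader has $J\le n$, whereas a discarded candidate has $J>n$. So discarding does not change $J_{\min}$.

If $B=n$ or $\log N>n$, then $J_{\min}\le A$. This includes the case $C>n$, because then every $B_{\beta,w}\ge nC/\beta>n$. Otherwise, Lemma 5 applies to each run with the best $\beta$. Since $J\ge0$, Markov's inequality shows that each of these independent runs has $J\le2A$ with probability at least $1/2$. In all cases,
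$$\mathbb EJ_{\min}\le A,\qquad\mathbb P(J_{\min}>2A)\le1/(2n).$$

For a retained candidate $q$, we have $Z(q)=0$. Thus $\max_\pi[Z-g]$ lies between $-4n$ and the rehearsal size, and its second moment is at most $18n^2$. There are at most $2n^2$ candidates. The largest estimation error $\eta$ therefore satisfies $\mathbb E\eta^2\le36/n^4$, so $\mathbb E\eta\le3/2$ and $\mathbb P(\eta>3)\le1/(2n)$. Both claims about $J(q)$ follow from $J(q)\le J_{\min}+2\eta$.

For (6), take the uniform weighting and put $\beta_0=\sqrt{nC/\log N}$. If $\beta_0<1$, use $\beta=1$. If $1\le\beta_0\le n$, use the power of two in $(\beta_0/2,\beta_0]$. If $\beta_0>n$, use $B\le n$. ∎

## Appendix C: Regret Bounds

Define
$$f_r=\mathbb E\max_\pi[n_rL(\pi)-\hat S_r(\pi)-g_{r-1}(\pi)],\qquad e_r=\mathbb E\max_\pi[n_r\Delta(\pi)-g_r(\pi)].$$
Evaluating at a leader shows that $e_r\ge0$. The following lemma needs no control of the upper tails of the estimates.

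**Lemma 6.** Suppose $\hat S_r\ge0$ and $\mathbb E\hat S_r(\pi^*)\le n_rL^*$ for all $r$. Then $\sum_{r\le s}e_r\le\sum_{r\le s}f_r$ for every $s$. Moreover, every random mixture $q$ satisfies
$$n_r\,\mathbb E\Delta(q)\le e_r+\mathbb Eg_r(q).\tag{7}$$

*Proof.* Let $V_r=L^*\sum_{k\le r}n_k-\mathbb E\min S_r$. Then $V_0=0$, and comparison with $\pi^*$ gives $V_r\ge0$. By the definition of the offsets,
$$n_r\Delta(\pi)-g_r(\pi)=\big[n_rL(\pi)-\hat S_r(\pi)-g_{r-1}(\pi)\big]+\min S_r-\min S_{r-1}-n_rL^*.$$
Hence $e_r=f_r+V_{r-1}-V_r$, and the first claim follows by telescoping. Inequality (7) holds because an average is at most a maximum. ∎

*Proof of Theorem 1.* Let $J_r=\mathbb EJ(q_r)$, with $J$ defined using $n_r$ and $g_{r-1}$. Lemma 1, applied conditionally on the start of epoch $r$, verifies the hypothesis of Lemma 6 and gives $f_r\le\mathbb EF(q_r)\le J_r$.

Take $s=\lceil\log_2T\rceil+1$, so that $2T\le n_s<4T$. By Chebyshev's inequality, the first $s$ epochs contain fewer than $T$ rounds with probability at most $2/T$. This event contributes at most $2$ to the regret.

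Epoch $r$ contributes at most $n_r\mathbb E\Delta(q_r)$. This is at most $2$ for $r=1$. For $r\ge2$, (7) bounds it by $2e_{r-1}+2\mathbb Eg_{r-1}(q_r)$. By Lemma 6 and $F\ge0$,
$$R(T)\le4+2\sum_{r\le s}\mathbb E\big[F(q_r)+g_{r-1}(q_r)\big]\le4+8\sum_{r\le s}J_r.\tag{8}$$
Proposition 1 gives $J_r\le3\sqrt{n_rC\log N}+4\log N+150$. Summing proves the regret bound.

One run of GAME makes $\mathcal O(mM)=\mathcal O(n^{13})$ oracle calls, so DESIGN makes $\mathcal O(n^{13}\log^2n)$. All lists and mixtures have polynomial expected size, and the functions $c_j$ are evaluated only at sampled pairs. An epoch $r>s$ starts by round $T$ only if epoch $r-1$ has fewer than $T$ rounds, which has probability at most $e^{-n_{r-1}/8}$. Summing over epochs proves the computational claims. ∎

*Proof of Theorem 2.* Fix $r\le s$, write $n=n_r$, and set $\beta_0=n\Delta/(8\log(nN))\le n$.

If $\beta_0<1$, which includes the case $r=1$, use $\beta=1$ and the uniform weighting. This gives
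$$B\le nC+2\log N\le8C\log(nN)/\Delta+2\log N.$$

Otherwise, let $\beta$ be the power of two in $(\beta_0/2,\beta_0]$. Put $w(\pi^*)=1-1/n$, and $w(\pi)=1/(nN)$ for $\pi\ne\pi^*$. Then $(1+\beta)\log(1/w(\pi^*))\le3$, while for $\pi\ne\pi^*$,
$$(1+\beta)\log\frac1{w(\pi)}\le2\beta\log(nN)\le\frac{n\Delta}4\le\frac{n_{r-1}\Delta(\pi)}2.$$
Consequently,
$$B\le\frac{16C\log(nN)}\Delta+3+\frac12\max_\pi\big[n_{r-1}\Delta(\pi)-g_{r-1}(\pi)\big].$$

In both cases, with $e_0=0$, Proposition 1 yields
$$J_r\le\tfrac12e_{r-1}+\mathcal O\big((1+C/\Delta)\log(NT)\big).$$
By Lemma 6, $\sum_{r\le s}e_{r-1}\le\sum_{r\le s}J_r<\infty$. Sum over $r$, move this term to the left, and apply (8). ∎

*Proof of Corollary 1.* If $q$ is a leader, then $g(q)=0$ and $D_\beta(\pi\|q)\le(\sigma^2-1)/\beta$ for every $\pi$. Lemma 2 gives $J(q)\le B_{\beta,w}$ with $\sigma^2-1$ in place of $C$. Also $J(q)\le n$. The two regret proofs above used no other property of DESIGN. ∎

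## Appendix D: Learning without Unlabeled Contexts

We modify Algorithm 1 as follows. Epoch $r$ has exactly $n=2^r$ rounds. Write $g=g_{r-1}$, and set
$$H=\log(Nn),\qquad n'=\max\{2,\lceil n/H\rceil\},\qquad g'=g/(56H).$$

In round $k$ of the epoch, the learner first observes $x_k$. It computes $q_k=\mathrm{DESIGN}(n',g')$ with fresh randomness, drawing all simulated contexts uniformly from the multiset $\mathcal P_k=\{x_1,\dots,x_k\}$ of contexts seen in this epoch. It then plays $q_k(\cdot\mid x_k)$. The epoch's estimate is
$$\hat S_r(\pi)=\sum_k\ell_k\pi(z_k)/q_k(z_k).$$

We need a partial converse to Lemma 2.

**Lemma 7.** Let $Z$ be the optimism of a rehearsal of $q$ of size $\mathrm{Poisson}(n')$. If $\mathbb EZ(\pi)_+\le u$ and $u\ge1$, then
$$\mathbb E_{z\sim q}\exp\Big(\frac{1-\pi(z)/q(z)}{8u}\Big)-1\le\frac2{n'}.$$

*Proof.* View $Z(\pi)$ as the value at time one of a compound Poisson process $(Z_t)$. Its jumps are at most one and have nonnegative mean, so it is a submartingale. Doob's inequality gives $\mathbb P(\sup_{t\le1}Z_t\ge3u)\le1/3$.

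When the process first reaches $3u$, its value is at most $4u$. The strong Markov property then gives $\mathbb P(\sup_{t\le1}Z_t\ge4ui)\le3^{-i}$ for every integer $i\ge0$. Therefore
$$\mathbb Ee^{Z(\pi)/(8u)}\le\sum_{i\ge0}e^{(i+1)/2}3^{-i}<e^2.$$
The logarithm of the left side is $n'$ times the quantity in the statement. ∎

*Proof of Theorem 3.* The hypothesis of Lemma 6 holds for the modified estimates. If $n\le H^2$, both $f_r$ and the regret of epoch $r$ are at most $n\le H\sqrt n$. Assume now that $n>H^2$, and condition on the start of the epoch.

**1. Guarantees on the observed contexts.** By Assumption 2, the capacity under the uniform distribution on $\mathcal P_k$ is at most $\bar C$. Also $n'\le2n/H$ and $\log N\le\sqrt n$. Proposition 1 therefore provides a deterministic $B_0\ge1$ with $B_0=\mathcal O(\sqrt{\bar Cn})$ such that
$$\mathbb E[J(q_k)\mid\mathcal P_k]\le B_0,\qquad\mathbb P(J(q_k)>B_0\mid\mathcal P_k)\le1/n'.$$
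Here $J$ is defined using $n'$, $g'$ and $\mathcal P_k$. In particular,
$$\mathbb Eg(q_k)\le224HB_0.\tag{9}$$

Fix $\pi$, and put $u_\pi=4B_0+g'(\pi)$ and $\gamma_\pi=8u_\pi$. For a rehearsal of $q_k$, the identity $Z(q_k)=0$ gives
$$\max_\Pi[Z-g']\ge Z(\pi)_+-g'(\pi)-g'(q_k).$$
Thus $J(q_k)\le B_0$ implies $\mathbb EZ(\pi)_+\le u_\pi$, where the expectation is over the rehearsal. Define
$$\kappa(x,q)=\mathbb E_{v\sim q(\cdot\mid x)}e^{\xi}-1,\qquad\xi=\frac{1-\pi(v\mid x)/q(v\mid x)}{\gamma_\pi}.$$
We have $0\le\kappa\le1$, since $\mathbb E\xi\ge0$ and $\xi\le1/8$. Lemma 7 and the failure probability $1/n'$ give
$$\mathbb E\Big[\frac1k\sum_{i\le k}\kappa(x_i,q_k)\,\Big|\,\mathcal P_k\Big]\le\frac3{n'}.\tag{10}$$

**2. Transfer to the real rounds.** Let $L_x$ denote mean loss at context $x$, and set
$$d_k(\pi)=L_{x_k}(\pi)-L_{x_k}(q_k)+\ell_k\Big(1-\frac{\pi(z_k)}{q_k(z_k)}\Big)\le2.$$
The mixtures do not depend on this epoch's arms or rewards. The rounds are therefore independent given all the contexts and mixtures of the epoch.

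Under this conditioning, $\gamma_\pi\mathbb E\xi$ is the mass that $\pi(\cdot\mid x_k)$ puts outside the support of $q_k(\cdot\mid x_k)$. Hence
$$\big(L_{x_k}(\pi)-L_{x_k}(q_k)\big)/\gamma_\pi\le\mathbb E\xi-\mathbb E[\ell_k\xi].$$
Using $e^{\ell\xi}\le1+\ell(e^\xi-1)$ for $\ell\in[0,1]$, we obtain
$$\log\mathbb Ee^{d_k(\pi)/\gamma_\pi}\le\mathbb E\big[\ell_k(e^\xi-1-\xi)\big]+\mathbb E\xi\le\kappa(x_k,q_k).$$

Now use $e^\kappa\le1+2\kappa$ and integrate over the independent runs of DESIGN. This gives
$$\mathbb E\exp\Big(\sum_kd_k(\pi)/\gamma_\pi\Big)\le\mathbb E\prod_k\varphi_k,\qquad\varphi_k=1+2\,\mathbb E[\kappa(x_k,q_k)\mid x_k,\mathcal P_k].$$
Given $\mathcal P_k$, the context $x_k$ is uniform in it, so (10) gives $\mathbb E[\varphi_k\mid\mathcal P_k]\le1+6/n'$. Conditioning further on $x_k$ fixes $\mathcal P_{k-1}$ and leaves its order uniform. By induction,
$$\mathbb E\Big[\prod_{i\le k}\varphi_i\,\Big|\,\mathcal P_k\Big]\le(1+6/n')^k\le e^{6H}.$$

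Markov's inequality and a union bound show that, with probability at least $1-1/n$, every $\pi$ satisfies
$$\sum_kd_k(\pi)\le7H\gamma_\pi=224HB_0+g(\pi).$$
Since $d_k\le2$, it follows that $\mathbb E\max_\pi[\sum_kd_k(\pi)-g(\pi)]\le224HB_0+2$.

Next, decompose
$$nL(\pi)-\hat S_r(\pi)=\sum_k\big[L(\pi)-L_{x_k}(\pi)\big]+\sum_kd_k(\pi)+\sum_k\big[L_{x_k}(q_k)-\ell_k\big].$$
By Hoeffding's lemma, the first sum has expected maximum at most $\sqrt{n\log N/2}$. The last sum has mean zero and does not depend on $\pi$. Together with the case $n\le H^2$, this proves that for every epoch,
$$f_r\le\mathcal O\big(\sqrt{\bar Cn_r}\,\log(Nn_r)\big).\tag{11}$$

**3. Regret.** Given $\mathcal P_k$, the mixture $q_k$ is independent of the order of the contexts. Therefore
$$\mathbb E\ell_k=\mathbb E\,\frac1k\sum_{i\le k}L_{x_i}(q_k)\le L^*+\mathbb E\Delta(q_k)+\sqrt{\frac{\log N}{2k}}.$$
The last two terms are nonnegative, so the resulting bound also covers an unfinished epoch. By (7) and (9), an epoch $r\ge2$ with $n>H^2$ has regret at most
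$$2e_{r-1}+448HB_0+\sqrt{2n\log N}.$$
The first epoch has regret at most $2$. Sum over the epochs that start by round $T$, and bound $\sum_re_r$ using Lemma 6 and (11). The total is $\mathcal O(\sqrt{\bar CT}\log(NT))$.

The algorithm calls DESIGN once per round, so it takes $\mathrm{poly}(T)$ steps in expectation. ∎
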